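# Optimal Energy Minimization by Uniform Networks with Bounded Registers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinkas and Dechter gave a uniform activation function that drives every acyclic symmetric network to a global energy minimum from any initial state. They also showed that a ring of six units defeats all deterministic uniform algorithms. We determine the lowest energy that such algorithms can guarantee on *each* network, and we reach it with a single activation function. The algorithm, called *activate-by-merging*, is deterministic, uniform and self-stabilizing on all topologies, and it needs no global information. A unit uses a constant number of weight-sized words per link, however large the network is. The algorithm finds a global minimum whenever any deterministic uniform algorithm can guarantee one, even an algorithm that has unlimited memory and is designed for that network. Under a central scheduler the number of rounds is $2^{O(c)}$ times a polynomial, where $c$ is the size of a smallest cycle-cutset. Finally, we characterize the topologies on which a global minimum can be guaranteed for all weights.

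## 1. Introduction

A symmetric network searches for a zero/one assignment of low quadratic energy by letting each unit react to its neighbors (Hopfield, 1982). The usual activation functions stop at local minima. Pinkas and Dechter (1995, Theorem 4.3) proved that their algorithm *activate* reaches a global minimum on trees, from any initial state, under a scheduler with fair exclusion. On a cyclic network it optimizes only the tree-like subnetworks, and it needs either an initialization or a marked unit. Their extension to cycles requires a cutset that is supplied in advance.

The obstacle to doing better is symmetry. Its effect on anonymous networks is described by graph coverings (Angluin, 1980; Yamashita & Kameda, 1996), also in models where neighbors can break ties (Boldi et al., 1996; Chalopin & Métivier, 2010; Kakugawa & Yamashita, n.d.). General self-stabilizing algorithms for anonymous networks are known (Boldi & Vigna, 2002; Godard, 2002; Di Luna & Viglietta, 2024). In these algorithms each unit stores a view, map or history of the network, so its register grows with the network.

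A second line of work keeps the units small. Itkis and Levin (1994, 2006) solve all linear-space tasks with constant memory per link. They build a forest deterministically, but use random bits to merge it into one tree. Awerbuch and Ostrovsky (1994) obtain a network reset with $O(\log^* n)$ bits per link. Recent small-memory algorithms rely on a marked unit (Blin, Petit, & Tixeuil, 2025) or on random bits (Blin, Gay, & Ziccardi, 2026). The closest deterministic, uniform, constant-memory result we know is leader election on rings of prime length (Itkis, Lin, & Simon, 1995).

In this paper we show that bounded registers lose nothing in the quality of the solution, on any network. The units form trees, each tree works as one computer, and neighboring trees merge as long as they can find a difference between them. When merging stops, the trees display a symmetry that the scheduler could have imposed on every algorithm. The network then computes the best assignment that respects this symmetry.

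Several ingredients are borrowed. Using a tree as a tape, and exposing pointer cycles with an aperiodic sequence, are ideas of Itkis and Levin. Our cycle detector implements the latter idea with the Turing machine of Cassaigne, Ollinger and Torres-Avilés (2017). Merging trees goes back to Gallager, Humblet and Spira (1983), and our handshakes follow the snap-stabilizing waves of Bui et al. (2007). The recoloring rule adapts Linial (1992). The cutset search uses the greedy branching and analysis of Cao (2018), interleaved in the manner of Levin (1973).

Section 2 defines the model, and Section 3 describes the algorithm. Section 4 gives the negative results and the main theorem, which is proved in the appendix. Section 5 draws consequences for particular topologies, and Section 6 concludes.

## 2. Energy Minimization and Symmetry

A *network* is a connected simple graph with $n\ge2$ units and $m$ links. Its weights $w_{i,j}$ and biases $\theta_i$ are integers stored in words of $b$ bits. Minimizing the energy means maximizing the *goodness*

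$$G(X)=\sum_{i<j}w_{i,j}X_iX_j+\sum_i\theta_iX_i,\qquad X\in\{0,1\}^n.$$

A *cycle-cutset* is a set of units that meets every cycle, and $c$ is the least size of one. "Polynomial" means polynomial in $n$ and $b$ unless stated otherwise.

A unit of degree $d$ numbers its links by *ports* $1,\dots,d$. In one step it reads its neighbors' registers and rewrites its own. As in Pinkas and Dechter's model, a register has fields for each port, and a unit knows which port of a neighbor leads back to it. Ports, weights and biases are fixed, while registers may start with any contents. An algorithm is *uniform* if all units follow the same rule.

A *distributed* scheduler activates any set of units at each step, and they all read the old registers. A *central* scheduler activates one unit at a time. All schedulers are fair: an execution splits into *rounds*, in each of which every unit is activated. A scheduler has *fair exclusion* if every link infinitely often has one end activated without the other. Central schedulers have this property.

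DEFINITION **2.1** A *folding* is an equivalence relation on the units with the following property. Equivalent units have the same bias and degree, and their links at any given port have the same weight, have the same port number at the far end, and lead to equivalent units. A folding is *independent* if no two neighbors are equivalent.

A folding is the partition into fibers of a graph covering. Following a port maps one class bijectively onto a class, so all classes have the same size. Let $G_\sim$ be the largest goodness of an assignment that is constant on each class of $\sim$, and put

$$\Gamma=\min_{\sim\text{ a folding}}G_\sim,\qquad \Gamma^*=\min_{\sim\text{ an independent folding}}G_\sim .$$

Equality is an independent folding, so $\Gamma\le\Gamma^*\le\max_X G(X)$.

## 3. The Algorithm

An activated unit performs one step of each of the procedures below. Each step takes time polynomial in the size of the registers it reads.

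Several procedures communicate by *calls*. The caller owns a request field, and the responder owns a reply field, which is idle, busy or an answer. The caller posts an argument only when it sees both fields idle. A responder that sees a request while idle becomes busy, serves the call and writes an answer. The caller takes the answer and clears its request, and the responder then becomes idle. A call posted after the moment at which our analysis starts is *fresh*. Whatever the state was at that moment, a fresh call is served from the beginning and receives its own answer.

### 3.1 Separating neighbors

A unit of degree $d$ holds a *color* $(\alpha,\beta)\in\mathbb F_q^2$, where $q$ is the least prime above $2d+1$. The *line* of this color is $\{(x,\alpha x+\beta):x\in\mathbb F_q\}$. A link is *tied* if its ends have the same degree and color.

A unit with a tied link takes as its new color the first point of its line that is not excluded. It excludes its present color. For each neighbor of the same degree and a different color, it also excludes that color and its line. Distinct lines share at most one point, so at most $2d+1$ points are excluded.

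The *tag* of a unit is its color if it has no tied link, and is blank otherwise.

### 3.2 Detecting cycles

A bounded register cannot hold the distance to a root, so cycles of parent pointers must be found in another way. We use the following fact about the Turing machine SMART. Its aperiodicity is due to Cassaigne et al. (2017), and the bound on its motion to Guillon and Salo (2017). Both are recalled by Callard and Salo (2023, Section 1.3.1).

FACT **3.1** *There is a one-tape Turing machine $M$ over $\{0,1,2\}$ that never halts, moves one square at every step, has no periodic configuration, and visits $O(\log t)$ squares in $t$ steps from any configuration.*

A *label* is a state of $M$ together with a scanned symbol. It determines the next state, the written symbol and the move. A sequence of labels can be read as a string of brackets in two ways: right moves open and left moves close, or the reverse. Positions $i<j$ are matched in one of these readings exactly when step $j$ first returns the head to the square left at step $i$.

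The sequence is *consistent* if each state follows from the preceding label and, for every matched pair $(i,j)$, label $j+1$ (if present) scans the symbol written at $i$. A consistent sequence describes a run of $M$, whose initial tape is given by the first visits to the squares.

The *watchdog* of Figure 1 is a finite automaton that runs in the *cells* of a directed path or cycle. A cell may hold a label, which it never changes. A labelled cell may also hold a symbol, its *offer*. Each labelled cell is an opener in one reading and a closer in the other. In each reading, separately, a cell can call its predecessor with an argument in $\{0,1,\#\}$. Calls made by the first cell of a path are answered with 1 at once. A *clean* cell has no label, no offer and no call in progress.

---

**Watchdog (for one cell):**

1. *Labelling.* An unlabelled first cell takes a fixed state and the symbol 1. Any other unlabelled cell waits for its predecessor's offer. It then takes that symbol and the state that follows its predecessor's label. A labelled cell raises an *alarm* if its state contradicts its predecessor's label or its symbol contradicts its predecessor's offer.

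2. *As an opener,* remember the last three bits received. On receiving $\#$, execute the command they encode:
   - *top*: answer with the symbol this cell's label writes;
   - *free*: answer 1 if this cell has no job, and 0 otherwise;
   - *send* $a$, for $a\in\{0,1,\#\}$: if there is no job, take the job of calling the predecessor with $a$ and storing the result;
   - *fetch*: answer with the stored result.

   All other answers are 1. Answers are given at once, without waiting for the job.

3. *As a closer,* issue each command by four calls, three bits and then $\#$. Alternate between issuing *top*, whose result becomes the offer, and issuing the next command needed to serve the successor's call, if there is one. To serve a call with argument $a$: repeat *free* until it gives 1; *send* $a$; repeat *free* until it gives 1; *fetch*, and answer with the result.

---

Figure 1: The watchdog

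Thus a matched pair of cells checks its own symbol while it forwards calls for the pairs around it.

### 3.3 Growing trees

Each unit has two *slots*, which we call *twins*; we use the same word for their contents. A slot is empty or holds a *record*. A record has a phase: *growing*, *ready*, *adopted* or *dead*. It is *live* if it is not dead. Adopted records form the current forest, and the other slots are used to build its replacement.

A record has a fixed set of pointers, at most one per port, each naming a slot of that neighbor. At most one is a parent pointer, and the rest are child pointers. A record with no parent pointer is a *root*. We use three terms.

- A pointer is *returned* if its target holds a live record with a pointer of the opposite kind leading back.
- A record *fits* if its pointers lead exactly to the twins of the slots that its own twin points to, apart from at most one extra pointer, the *bridge*. The bridge must use a port that the twin does not use. It must be a child pointer of a root or a parent pointer to a root.
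- A record $y$ *hangs from* $x$ if $x$ has a child pointer to $y$, $y$ has a parent pointer to $x$, and either $x$ is a root or their twins are adopted and point to each other. Here $x$ and $y$ may be dead.

A record has one watchdog cell per pointer, or a single cell if it has no pointers. Suppose that $f$ follows $e$ in the cyclic port order of a record's pointers, and that $f$ is returned by $f'$. Then the cell of $e$ precedes the cell of $f'$. This order is cut in front of the cell of a root's first pointer. The cells of a rooted tree therefore form a path, its *tour*, which is the usual walk around the tree. The cells of a rootless component form cycles. A record's cells operate only while it is live and all its pointers are returned.

The rules are in Figure 2. They preserve three conventions: a unit has at most one adopted record, the twin of a growing record is adopted, and all cells of ready and adopted records are labelled. Register contents that violate a convention are read as two empty slots.

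---

**Tree growing (each slot follows the first rule that applies to the old registers):**

1. *Failure.* A live record dies if any of the following holds:
   - one of its cells raises an alarm;
   - one of its pointers is not returned, unless that pointer is a child pointer from a growing record to an empty slot;
   - it is growing and does not fit;
   - it is not growing and has a growing child;
   - it is adopted and has a parent that is not.
2. *Ready.* A growing record becomes ready if its cells are labelled and all its child pointers are returned by ready records.
3. *Adopt.* A ready record becomes adopted if it is a root or its parent is adopted.
4. *Join.* An empty slot that is the target of a child pointer of a growing record receives a record with that parent (the first, if there are several). Add child pointers to the twins of the slots that the twin points to on other ports. If the twin is adopted, the result fits, and all its child slots are empty, the new record is growing. Otherwise it is dead and keeps only its parent pointer.
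5. *Start.* Suppose that the slot is empty, its twin is adopted, and a port unused by the twin is *chosen* (Section 3.4) and leads to a unit with an adopted record $r$. Create a growing root that fits and has a bridge to the twin of $r$, provided all its child slots are empty.
6. *Seed.* If both slots are empty, the first receives an adopted root with no pointers and a labelled cell.
7. *Remove.* A dead record is erased if no live record points to it and no record hangs from it.

Join and Start create clean cells. Two provisions override the rules. When a record becomes adopted, a live twin dies and is said to be *superseded*; the first slot prevails if both would be adopted. A record that would end the step growing beside a non-adopted twin dies.

---

Figure 2: Growing and replacing trees

### 3.4 Comparing trees

Each unit holds $\Theta(bd)$ squares of tape, with its bias, weights and tag on a read-only track. In a tree $T$ of adopted records we order the units by their first appearance in the tour. Their squares then form one tape, of length $\ell$ say.

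The root repeatedly starts a *sweep*. This is a call that each cell passes to its successor, and that carries a finite automaton along the tape and back. One sweep executes one step of a fixed Turing machine. It also advances a timer, made of a constant number of unary counters on separate tracks. When the timer overflows, the head, the control state and the scratch tracks are reset, and the machine begins a routine called a *turn*. The timer is long enough for a turn to finish. The other tracks keep their contents between turns.

For each port and each program of Figure 3, a unit has a one-symbol outbox and a one-symbol inbox. The unit takes a symbol out of an outbox by posting a call. The neighbor answers once it has put the symbol into the corresponding empty inbox.

A turn reads and empties all inboxes and advances each of the five programs by one instruction. Each program uses $O(\ell)$ bits and is run over and over. It is also restarted if its state is ill-formed, or if its instruction counter exceeds a polynomial in $\ell$ that no proper run reaches. Strings are sent between begin and end markers. Two kinds of instruction may last several turns:

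- *Sending* a symbol waits for an empty outbox.
- *Reading* symbol $t$ of a neighbor's string, for $t$ polynomial in $\ell$, waits for the next begin marker on that channel. It then counts to $t$ or to the end marker.

Symbols that no program is waiting for are dropped.

---

**Programs (for a tree $T$):**

1. List all ports of all units of $T$, in order. On each port, send its index in this list.
2. On each port, send the *description* $D(T)$. It gives the bias, degree and tag of each unit in order. For each port it gives the weight and the index received there from program 1. An index larger than the number of ports of $T$ is replaced by $*$.
3. Find the first port, if any, on which the description received is lexicographically greater than $D(T)$. Send 1 there (a *proposal*) and 0 on all other ports.
4. If no description received is greater than $D(T)$, mark as *chosen* the first port, if any, on which a proposal is received. Unmark all other ports.
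5. Improve the activation values (Section 3.5).

---

Figure 3: The programs of a tree

A description may be too long for the tape. It is never stored, and its symbols are recomputed when needed. A comparison reads at most $|D(T)|+1$ symbols of the other description.

### 3.5 Assigning activation values

Program 5 matters only when all trees have the same description. Let each tree then have $k$ units, and let port $p$ of the unit at position $i$ have weight $w(i,p)$ and lead to position $j(i,p)$ of some tree. Define

$$H(y)=2\sum_i\theta_iy_i+\sum_{i,p}w(i,p)\,y_i\,y_{j(i,p)},\qquad y\in\{0,1\}^k.$$

If every tree uses the values $y$, the goodness of the network is $nH(y)/(2k)$. Let $Q$ be the simple graph on the positions that joins $i$ to each $j(i,p)\neq i$. Order assignments by $H$, break ties lexicographically, and let $y^*$ be the greatest.

Program 5 keeps cyclic binary counters of lengths $1,2,4,\dots$, up to the first length that is at least $2k$. Restarts do not reset them. In one run it increments each counter and decodes it as in Figure 4. It overwrites the tree's activation values whenever the decoded assignment is strictly greater.

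---

**Decoding a bit string (padded with zeros):**

1. Set $R=Q$ and $Y=\emptyset$. Initially no vertex is *passed*.
2. *Prune* $R$ by repeatedly deleting vertices of degree at most 1. If an unpassed vertex has degree at least 3, take the first unpassed vertex of largest degree and read a bit. On 1, move the vertex from $R$ to $Y$; on 0, pass it. Repeat this step until no such vertex is left.
3. While an unpassed vertex lies on a cycle of $R$, move the first such vertex to $Y$. Give up if a cycle remains.
4. Read one value for each vertex of $Y$. Return the greatest assignment with these values.

---

Figure 4: Decoding a cutset and its values

Step 4 is dynamic programming on the forest $Q-Y$, as in *activate*. Ties are broken by fixing the variables one at a time and recomputing. A vertex stores only its parent port and the difference between its subtree's optima for the two values of its parent. This difference is bounded in absolute value by that of the coefficient joining the two, so it takes $O(b+\log d)$ bits. Decoding therefore takes $O(\ell)$ space and polynomially many instructions.

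### 3.6 An example

Take a ring with all weights $-2$ and all biases $2$, so that the goodness counts the links whose ends differ. Let port 1 always lead clockwise. The foldings are the congruences modulo the divisors $k$ of $n$, and they are independent for $k\ge2$. We have $G_\sim=n$ for even $k$, and $G_\sim=n(1-1/k)$ for odd $k$.

On six units, merging may stop at two identical trees of three units, with goodness $\Gamma^*=4$ instead of 6. On seven units, fair exclusion forces a single tree. On eight units several trees may remain, yet the result is a global optimum. In general $\Gamma^*$ is the optimum of this ring exactly when $n$ is a prime or a power of two.

## 4. Feasibility and Convergence

### 4.1 Negative results

The first result applies Angluin's lifting argument to the energy.

THEOREM **4.1** *Fix a network and any deterministic uniform algorithm, with any amount of memory. Some fair execution under a central scheduler has goodness at most $\Gamma^*$ infinitely often. Some fair execution under a distributed scheduler has goodness at most $\Gamma$ at all times.*

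*Proof:* Take a folding that attains the minimum, and give equivalent units equal registers. Activate the classes in cyclic order. The members of a class see the same data, so their registers stay equal, and the goodness is at most $G_\sim$. If the folding is independent, activating the members of a class one at a time has the same effect as activating them together. □

In our algorithm the activation values become fixed, but auxiliary fields keep changing. With bounded registers this cannot be avoided.

THEOREM **4.2** *No deterministic uniform algorithm with a bounded number of states reaches, on all prime rings of Section 3.6 and from all initial states, an optimal state in which no register can change.*

*Proof:* Suppose one does. Take such a state on a ring whose odd prime length $p$ exceeds the square of the number of states. Some link has equal ends. Some pair of consecutive states occurs twice, at a distance $a$ with $0<a<p$. Go around the ring $a+1$ times, and insert $t$ extra copies of the stretch between the two occurrences. This gives a ring of length $(a+1)p+ta$ in which no register can change. By Dirichlet's theorem this length is prime for some $t$. At least two links have equal ends, so the state is not optimal. □

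### 4.2 The main theorem

THEOREM **4.3** *Algorithm* activate-by-merging *is deterministic and uniform, and uses $O(bd)$ bits at a unit of degree $d$. On every network, and from every initial state, it has the following properties.*

1. *Under every distributed scheduler the activation values converge to a fixed assignment. For some folding, this assignment is a best one among those constant on the classes. Its goodness is at least $\Gamma$.*
2. *Under fair exclusion the folding is independent, and the goodness is at least $\Gamma^*$.*
3. *Once every link has had one end activated without the other, the activation values become final within $2^{O(c)}(nb)^{O(1)}$ rounds. Under a central scheduler this condition holds after the first round.*

The proof is in the appendix. By Theorem 4.1, neither $\Gamma$ nor $\Gamma^*$ can be improved on any network.

## 5. Consequences for Particular Topologies

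Call a graph with ports *rigid* if, when all weights and biases are ignored, equality is its only independent folding.

THEOREM **5.1** *On a rigid graph,* activate-by-merging *finds a global minimum under fair exclusion, for all weights and biases. On any other graph there are weights and biases for which no deterministic uniform algorithm guarantees one, even under a central scheduler.*

*Proof:* The first claim follows from Theorem 4.3. For the second, take an independent folding with classes of size $s\ge2$. Its quotient is a loopless multigraph $B$, and each edge of $B$ represents a matching of $s$ links. A spanning tree of $B$ lifts to $s$ disjoint copies, and by connectivity some link joins two of them. The corresponding edge closes a cycle $C$ of $B$ whose preimage consists of fewer than $s$ disjoint cycles.

On the links above one edge of $C$, charge energy 1 for equal ends. On the links above its other edges, charge 1 for unequal ends. Up to a constant these charges are $\mp(X_i+X_j-2X_iX_j)$, and the folding respects them. An assignment constant on the classes pays at least $s$. An optimal one pays at most 1 per cycle of the preimage, hence less than $s$. Multiplying the charges by $m+1$ and giving the remaining links weight 1 preserves a gap. Now apply Theorem 4.1. □

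The class size of an independent folding divides $n$, $m$, and the number of units of each degree. Hence a graph is rigid, for all port numberings, if $\gcd(n,m)=1$, if $n$ is prime, or if some degree occurs only once. Trees are the case $m=n-1$. Complete graphs are also rigid.

On a rigid graph, under fair exclusion, the final forest is a single tree. With $b=1$ this gives deterministic self-stabilizing leader election on all rigid graphs, with constant memory per link and, under a central scheduler, in polynomially many rounds. It extends the prime-ring theorem of Itkis et al. (1995).

If one unit is marked and the mark is included in its tag, only one tree can remain. This almost uniform version finds a global minimum on every network under every distributed scheduler. Without a mark, tree-like subnetworks are still optimized, now with no initialization.

THEOREM **5.2** *On a cyclic network, the final assignment is optimal on the tree-like subnetworks, given the values of the other units. On any network, under fair exclusion, no change of a single unit improves it.*

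*Proof:* The tree-like subnetworks are removed by repeatedly deleting all leaves. This deletes whole classes, and equivalent units have their parents at the same port. Fix the final values of the remaining units. Dynamic programming, with ties resolved in favor of 1, treats equivalent units identically. So some conditional optimum is constant on the classes, and the final assignment is at least as good as it.

If the folding is independent, flipping a whole class changes the goodness by the sum of the equal changes caused by flipping each member alone. This sum is not positive. □

## 6. Conclusions

We have shown the following.

1. The best goodness that deterministic uniform algorithms can guarantee is exactly $\Gamma$ under a distributed scheduler, and exactly $\Gamma^*$ under a central scheduler or fair exclusion.
2. One self-stabilizing activation function attains both values on every network. For bounded degrees and weights it is a finite automaton.
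3. Under fair exclusion, once ties are broken, it converges in time singly exponential in the size of a smallest cycle-cutset, without being given a cutset.

The polynomial in our time bound has a large degree, so *activate*, which takes linear time, remains faster on trees. We leave open whether registers independent of $n$ allow both the optimal guarantee on all networks and linear time on trees.

## A. Appendix

*Proof of Theorem 4.3:* Colors take $O(\log(d+1))$ bits. Records, cells and mailboxes take $O(d)$ bits, and the tape takes $O(bd)$.

An *event* is the appearance or death of an adopted record. An interval without events is *quiet*. We prove six points.

1. Each tag changes at most once. Once every link has had one end activated without the other, the tags are final, and neighbors differ in degree or tag.
2. The watchdog on $L$ cells has the following properties.
   - (a) On a path of initially clean cells it never raises an alarm, under any schedule.
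   - (b) On a path in any state, if there is no alarm for $L^{O(1)}$ rounds, then all cells are labelled and no alarm occurs later.
   - (c) On a cycle of labelled cells it raises an alarm within $L^{O(1)}$ rounds.
3. Every execution has polynomially many events, whichever ports are chosen.
4. If the tags are fixed and the adopted records form a fixed spanning forest, then after polynomially many rounds all programs run correctly, each with a polynomial period.
5. With fixed tags, a quiet interval of a certain polynomial length never ends. Its adopted records form a spanning forest whose trees all have the same description.
6. Such a forest defines a folding that respects tags, and all trees settle on $y^*$ within $2^{O(c)}$ runs of program 5.

These points imply the theorem. Start counting when the tags are final. By points 3 and 5 the last event occurs within polynomially many rounds. Points 4 and 6 then give the assignment and the time bound. Under fair exclusion, point 1 makes the folding independent.

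### Point 1: Tags

An untied link stays untied. This is clear if the degrees of its ends differ, so suppose they are equal. If one end changes color, it avoids the other's color. If both change, the first avoids the old line of the second, on which the second's new color lies. A tied link becomes untied when exactly one end is activated. A unit without tied links keeps its color. The point follows.

### Point 2: The watchdog

Fix one of the two readings.

*Forwarding.* We claim that every balanced segment of labelled cells has the following property. A fresh call into the segment is answered only after a *copy* of it, a fresh call with the same argument, has left the segment and been answered. The call receives the copy's answer. From the first copy on, nothing leaves the segment except one copy of each call.

This is trivial for the empty segment and is preserved by concatenation. Consider a matched pair $(i,j)$ whose interior has the property. Cell $j$ starts serving a fresh call only between commands, so the commands it uses consist of fresh calls. They reach $i$ intact, and after the first of these calls $i$ receives nothing but the commands of $j$. Thus, once *free* gives 1, cell $i$ has no job until *send* arrives. It then posts the copy, and *fetch* retrieves the copy's answer. The interleaved *top* commands do not affect the job, and no further job arises until $j$ serves its next call. This proves the claim.

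Consequently, a *top* made of fresh calls gives a matched closer the symbol written by its opener. On a path, an unmatched closer is preceded only by balanced segments and unmatched closers. By induction along the path, all its fresh calls are answered with 1, and so are all fresh calls to it. Its *top* therefore gives 1. We call these values the *right* offers.

*Time.* Consider a matched pair $\pi=(i,j)$ such that the labels from $i$ to $j$ are consistent. By Fact 3.1 the brackets in it are nested to depth $h=O(\log L)$. Say that $\pi$ is *drained* once all pairs inside it are drained and a fresh call of $j$ has been answered. From then on, the maximal pairs $\pi'$ inside $\pi$ forward only copies of calls of $j$.

Forwarding one call through $\pi'$ costs a constant number of commands, apart from the time spent waiting for the outgoing call. So a call of $j$ takes at most $t(\pi)$ rounds, where, for a constant $C$,

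$$t(\pi)=C\Big(1+\sum_{\pi'}t(\pi')\Big)\le LC^{h}.$$

At the moment when all the $\pi'$ are drained, each holds at most two unfinished calls, one in its opener and one in its closer. Going from $i$ toward $j$, each of these calls finishes within $O(t(\pi))$ rounds of those before it, because $i$ never waits. Hence $\pi$ is drained after $O(Lt(\pi))$ more rounds. Summing over the depth, the offer of $j$ is permanently right after $O(hL^2C^h)=L^{O(1)}$ rounds. This does not depend on what happens outside $\pi$.

A consistent prefix of a path has $O(\log L)$ unmatched closers, since each one visits a new square. Each adds the cost of the balanced segment before it and multiplies the cost of a call by a constant. Unfinished calls again clear in order. So these offers too are permanently right after $L^{O(1)}$ rounds.

*(a)* From a clean start the labelled cells always form a prefix, and all calls are fresh. Every offer is therefore right and never changes. Each label was taken from the preceding label and offer, so it never contradicts them.

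*(b)* Suppose there is no alarm, and the first $j$ cells are consistently labelled. After $L^{O(1)}$ rounds the offer of cell $j$ is permanently right. Cell $j+1$ then takes, or already has, the corresponding label. Induction on $j$ proves (b).

*(c)* Unroll the cycle into an infinite periodic sequence of labels. It is not consistent. Otherwise it would describe a run of $M$ that either drifts linearly or stays in a finite region and repeats a configuration, contrary to Fact 3.1.

A wrong state raises an alarm within a round. Otherwise take a violated matched pair $(i,j)$ with $j-i$ least. The labels from $i$ to $j$ are then consistent.

These labels also belong to distinct cells. To see this, let $p_t$ be the head position before step $t$, and say step $i$ moves right. Then $p_t>p_i=p_{j+1}$ for $i<t\le j$. If $j\ge i+L$, the drift per period $p_{i+L}-p_i$ is positive. Hence $p_{j+1-L}<p_i$ although $i<j+1-L\le j$, a contradiction.

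So the offer of $j$ becomes right within $L^{O(1)}$ rounds, and cell $j+1$ raises an alarm.

### Point 3: Counting events

We regard each record as an individual, from its creation to its removal. The *creator* of a record made by Join is its parent. The *base* of a record created growing is its adopted twin at that time. The rules give three facts.

- (i) A slot is not vacated while a live record points to it.
- (ii) Let $x$ be a live record created during the execution. Its parent slot, if any, holds its creator. Any record that returns one of its child pointers was created by $x$, since that slot was empty when $x$ was made. By (i), any record creates at most one child per pointer.
- (iii) While a unit holds a live non-adopted record, no other live record is created there.

By (ii) and induction, when a created record becomes ready, all its descendants have already been created and have become ready. A created record that is not a root is adopted only after its creator.

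*Suspects.* Call the initial records and their descendants *suspects*. There are at most $2n$ initial records, and they create at most $4m$ children. Let $x$ be such a child. If a descendant of $x$, or $x$ itself, is ever adopted, then it is live at the moment $x$ becomes ready. There are at most $2n$ such records for each $x$. So at most $S=2n+8mn$ suspects are ever adopted.

*Families.* Every other record belongs to a *family*, which consists of a root made by Start or Seed and its descendants.

No cell of a family ever raises an alarm. Indeed, at any time take the members created so far, and complete their unfilled child pointers with imaginary leaves. This is a finite rooted tree. By (ii), all steps of its cells so far form an execution on its tour from the clean state, in which absent cells are simply not scheduled. Point 2(a) applies. A seed has one cell and cannot raise an alarm.

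A family is *successful* if its root is a seed or becomes ready. We claim that *the first death in a successful family is the supersession of an adopted member.* No member dies while growing, since all become ready. Before any member has died, the ready and adopted members pass every test of rule 1. By (iii), a member that is not yet adopted cannot be superseded. This proves the claim.

In particular, all members are live and non-adopted when the root becomes ready. By (iii) they lie in distinct units, so a successful family has at most $n$ members.

*Growth.* Let $F$ and $A$ be successful families, and let some $x\in F$ have a base $r\in A$. We claim that *every member of $A$ is the base of a member of $F$, and $|F|>|A|$.*

Let $r'$ be a neighbor of $r$ in $A$. Since $x$ fitted when created, it has a neighbor $y\in F$ in the twin of the slot of $r'$. One of $x,y$ created the other. Just before that step the creator was growing, so both bases were adopted and live. As $r$ was live, (i) and (ii) show that the slot of $r'$ still held $r'$. Thus $r'$ is the base of $y$.

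By connectivity, $F$ contains a copy of the whole tree $A$. The bridge of its root is a link outside this copy. Since $F$ is a tree, it has an additional member.

*The count.* Call a successful family *spoiled* if a suspect supersedes one of its members. At most $S$ families are spoiled. Call an adopted record *exceptional* if it is a suspect, a member of a spoiled family, or the base of such a member. There are at most $S(2n+1)$ exceptional records.

Let $r$ be an adopted record that is not exceptional, let $A$ be its family, and suppose that another record is later adopted at the same unit. Then $r$ dies, so $A$ has a first death. As $A$ is not spoiled, this death is caused by a member of a successful family $F$. By the growth claim, $r$ is the base of some $x\in F$, and $x$ was ready before that death.

The family $F$ is not spoiled, since $r$ is not exceptional. So a first death in $F$ can only be caused by another successful family. By the growth claim, all members of $F$ have been adopted by then. Hence $x$ does not die before it is adopted, and by (iii) it is the next adopted record at its unit.

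Thus, at each unit, a non-exceptional adopted record can only be followed by a member of a larger family. Families have size at most $n$. So at most $(n+1)(n+S(2n+1))$ records are ever adopted, and each causes at most two events.

### Point 4: The programs

Calls left over on a tour finish, from the last cell backward, within $O(n^2)$ rounds. Once a fresh sweep has returned, no others are in progress, and each later sweep takes $O(n)$ rounds. From any contents, the timer overflows within polynomially many sweeps. After that, all turns are executed exactly and take polynomially many rounds.

From then on each channel delivers symbols in order and without loss, after a constant number of leftover symbols. Every turn empties all inboxes, so every send finishes in polynomial time.

Program $j$ reads only from programs with smaller numbers. Suppose these repeat their correct strings with a polynomial period. Then every read of program $j$ finishes in polynomial time, and every newly begun read is correct. The instruction counter forces a restart within polynomial time. All later runs are correct and take polynomial time. Induction over the five programs proves the point.

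### Point 5: Quiet intervals

Consider a quiet interval, and assume it lasts long enough for the polynomial delays below. The set of adopted records is fixed throughout.

*(a) The adopted records form rooted trees.* They pass rule 1, so their pointers are returned, their parents are adopted, and their children are not growing. A ready child would either be adopted or die and kill its parent. Both outcomes are events, so all children are adopted. A component without a root would raise an alarm by point 2(c).

*(b) A live non-adopted record $x$ dies within polynomially many rounds.* Let $K$ be the set of live records connected to $x$ by returned pointers. By (a) it contains no adopted record. If a member of $K$ dies, then by (i) and rule 1 death spreads to $x$ within $2n$ rounds. Until a member dies, $K$ can only grow, and it grows at most $2n$ times. It therefore suffices to bound a period in which $K$ is unchanged.

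An empty child slot of a growing member is filled within a round, and this either enlarges $K$ or kills the member. So we may assume that all pointers in $K$ are returned. There are three cases.

- $K$ has a root. By point 2(b) its cells become labelled. Its records then become ready from the leaves up, and its root is adopted. This is an event.
- $K$ has a cycle of parent pointers that contains a ready record. By rule 1 all descendants of this record are ready, and they make up all of $K$. Point 2(c) gives an alarm.
- $K$ has a cycle of growing records. They fit, and no pointer on the cycle is a bridge, since $K$ has no root. Their twins then form a cycle, contrary to (a).

*(c) A dead record is removed within $O(n)$ rounds.* The live records pointing to it die within a round. No new pointer to it is created, because new child pointers lead to empty slots and new parent pointers lead to growing records. It then waits only for the records hanging from it. After its first link, a chain of hanging records follows the forest without backtracking, so it has at most $n$ links. Such chains die from the top down and are removed from the bottom up.

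*(d) The forest is spanning.* Records created during the interval have child pointers only to twins of adopted records. By (b), the older growing records die. After that, Join never applies at a unit without an adopted record. By (b) and (c) the slots of such a unit would become empty, and Seed would cause an event.

*(e) All descriptions are equal.* By point 4, the proposals and chosen ports are correct from some time $t_1$ on. A chosen port joins a tree $T$ that makes no proposal to a tree $T'$ that makes its only proposal there. These pairs $(T,T')$ are disjoint.

Consider the non-adopted records present at time $t_1$. After the first generation, their descendants follow the forest without backtracking, so there are $O(n)$ generations. By (b) and (c) they are all gone in polynomial time.

Every remaining non-adopted record belongs to a family started at a correctly chosen port. Such a family stays inside its pair $T\cup T'$. Each of its members other than the root hangs from its creator, so the root is removed last.

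Suppose the descriptions are not all equal. By connectivity some tree makes a proposal. Descriptions increase along proposals, so following them leads to a tree with a chosen port. By (b) and (c), the spare slot at that port's unit eventually becomes empty, and at that moment all spare slots of $T\cup T'$ are empty.

Start then creates a new family. Each of its members fits and finds its child slots empty. No other family enters $T\cup T'$, and there are no alarms. So no member fails, which contradicts (b).

*(f) The interval never ends.* By (e) no port is chosen after $t_1$, and all non-adopted records disappear. By point 2(b) the trees raise no later alarm. No rule of Figure 2 applies again.

### Point 6: The assignment

Declare two units equivalent if they have the same position in their trees. All trees have the same number of ports, so no description contains $*$. The index of a port determines the position of its unit and its port number there. Equality of descriptions therefore says that this relation is a folding that respects tags. By Section 3.5, using $y^*$ in all trees attains $G_\sim$.

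A cycle of $Q$ lifts to an infinite non-backtracking walk in the network, and such a walk contains a cycle. Hence the positions met by a smallest cycle-cutset form a cutset $Y^*$ of $Q$ with $|Y^*|\le c$.

Run Figure 4 with the bit 1 exactly at the vertices of $Y^*$. We bound the number of passes by Cao's argument. Let $\delta(v)\ge3$ be the degree of $v$ when it was passed. After each pruning, put

$$\Psi=\sum_{v\in R\text{ passed}}\frac{\deg(v)-2}{\delta(v)-2}.$$

A pass increases $\Psi$ by 1. Deleting an unpassed vertex of degree $a$ lowers the sum of $\deg-2$ over the other vertices by $a$, and pruning does not lower this sum further. So the numerators in $\Psi$ lose at most $a$ in total. By the greedy choice, $\delta(v)\ge\max(3,a)$ for all passed $v$. Thus $\Psi$ falls by at most $a/\max(1,a-2)\le3$.

If, after step 2, we went on to delete the rest of $Y^*$, pruning would empty $R$ and give $\Psi=0$. Hence there are at most $3c$ passes, and step 2 reads at most $4c$ bits.

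Suppose $c'$ vertices of $Y^*$ remain in $R$ after step 2. Each has degree 2, and deleting them destroys all cycles, so the cycle space of $R$ has dimension at most $c'$. Every deletion in step 3 lowers this dimension. Therefore $|Y|\le c$. The passed vertices avoid $Y^*$, so the decoder does not give up.

Now supply the values of $y^*$ on $Y$. The decoder returns $y^*$ after reading at most $\min(5c,2k)$ bits. Some counter of length at most $10c+1$ is long enough to hold these bits, and it begins with them within $2^{10c+1}$ runs. The tree then holds $y^*$. No assignment is greater, so its activation values never change again. □

## References

Angluin, D. (1980). Local and global properties in networks of processors. In *Proceedings of STOC*, pp. 82–93.

Awerbuch, B., & Ostrovsky, R. (1994). Memory-efficient and self-stabilizing network reset. In *Proceedings of PODC*, pp. 254–263.

Blin, L., Gay, S., & Ziccardi, I. (2026). Informative trains: A memory-efficient journey to a self-stabilizing leader election algorithm in anonymous graphs. arXiv:2602.17541.

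Blin, L., Petit, F., & Tixeuil, S. (2025). Deterministic synchronous self-stabilizing BFS construction with constant space complexity. In *Proceedings of DISC*.

Boldi, P., Codenotti, B., Gemmell, P., Shammah, S., Simon, J., & Vigna, S. (1996). Symmetry breaking in anonymous networks: Characterizations. In *Proceedings of ISTCS*.

Boldi, P., & Vigna, S. (2002). Universal dynamic synchronous self-stabilization. *Distributed Computing, 15*.

Bui, A., Datta, A. K., Petit, F., & Villain, V. (2007). Snap-stabilization and PIF in tree networks. *Distributed Computing, 20*.

Callard, A., & Salo, V. (2023). Distortion element in the automorphism group of a full shift. *Ergodic Theory and Dynamical Systems*. arXiv:2208.00685.

Cao, Y. (2018). A naive algorithm for feedback vertex set. In *Proceedings of SOSA*. arXiv:1707.08684.

Cassaigne, J., Ollinger, N., & Torres-Avilés, R. (2017). A small minimal aperiodic reversible Turing machine. *Journal of Computer and System Sciences, 84*.

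Chalopin, J., & Métivier, Y. (2010). On the power of synchronization between two adjacent processes. *Distributed Computing, 23*.

Di Luna, G. A., & Viglietta, G. (2024). Universal finite-state and self-stabilizing computation in anonymous dynamic networks. In *Proceedings of OPODIS*. arXiv:2409.00688.

Gallager, R. G., Humblet, P. A., & Spira, P. M. (1983). A distributed algorithm for minimum-weight spanning trees. *ACM Transactions on Programming Languages and Systems, 5*.

Godard, E. (2002). A self-stabilizing enumeration algorithm. *Information Processing Letters, 82*.

Guillon, P., & Salo, V. (2017). Distortion in one-head machines and cellular automata. In *Proceedings of AUTOMATA*, LNCS 10248, pp. 120–138.

Hopfield, J. J. (1982). Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences, 79*, 2554–2558.

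Itkis, G., & Levin, L. A. (1994). Fast and lean self-stabilizing asynchronous protocols. In *Proceedings of FOCS*.

Itkis, G., & Levin, L. A. (2006). Flat holonomies on automata networks. In *Proceedings of STACS*. arXiv:cs/0512077.

Itkis, G., Lin, C., & Simon, J. (1995). Deterministic, constant space, self-stabilizing leader election on uniform rings. In *Proceedings of WDAG*, pp. 288–302.

Kakugawa, H., & Yamashita, M. (n.d.). A universal self-stabilizing mutual exclusion algorithm. Kyoto University Research Information Repository.

Levin, L. A. (1973). Universal sequential search problems. *Problems of Information Transmission, 9*.

Linial, N. (1992). Locality in distributed graph algorithms. *SIAM Journal on Computing, 21*.

Pinkas, G., & Dechter, R. (1995). Improving connectionist energy minimization. *Journal of Artificial Intelligence Research, 3*. arXiv:cs/9510102.

Yamashita, M., & Kameda, T. (1996). Computing on anonymous networks: Part I, characterizing the solvable cases. *IEEE Transactions on Parallel and Distributed Systems, 7*.
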